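\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rbf}{\mathrm{rbf}}
\newcommand{\dbf}{\mathrm{dbf}}

\title{Sharp utilization thresholds for global multiprocessor scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study global rate monotonic (RM) and global earliest deadline first (EDF) scheduling of $n$ sporadic tasks with implicit deadlines on $m$ processors. Worst-case utilization bounds for these policies give up a constant fraction of the platform as soon as one task is heavy. We show that this loss disappears when the periods are spread out. If every task has utilization at most $1-\gamma$ and no interval $[x,2x)$ contains more than $k$ periods, both policies meet all deadlines up to utilization $m-5\sqrt{km}/\gamma$. The square root is optimal, and harmonic periods attain it. Random periods do better. Let the periods be log-uniform on $[1,R]$, with $16\le R\le\exp\sqrt{n/\ln n}$, and let the utilizations lie in $[\gamma,1-\gamma]$ for a fixed $\gamma$. With high probability the capacity lost is $O(n(\ln\ln R)^4/\ln R)$ for both policies and $\Omega(n/\ln R)$ for RM.

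For every fixed task distribution with parameters bounded away from zero and infinity and with atomless periods, both policies have a sharp threshold at all but countably many limiting ratios $m/n$. For RM, exceptional ratios do occur. Finally, we compute both thresholds exactly when utilizations are uniform on the simplex, periods have a fixed continuous law on a compact interval of positive reals, and $m\ln n/n$ converges.
\end{abstract}

\section{Introduction}

A utilization bound, in the sense of Liu and Layland~\cite{LL}, describes the least favorable task set that a policy can face. A designer is often more interested in the load that the policy sustains on most task sets. Gopalakrishnan~\cite{G} proposed to describe this load by a \emph{sharp threshold}: a utilization below which a large random task set is very likely to be schedulable, and above which it is very unlikely to be. His article concerns one processor. It anticipates similar behavior on multiprocessors, and it asks how thresholds can be located without experiments.

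On multiprocessors the worst case is severe. Dhall and Liu~\cite{DL} showed that one heavy task can make global RM and global EDF fail on an almost idle platform. If $u_{\max}$ is the largest task utilization, the utilization bound of global EDF is $m-(m-1)u_{\max}$~\cite{GFB}, and the standard response time tests run into a similar barrier (Section~\ref{sec:related}). The typical case is also hard to observe. No critical instant is known for global scheduling of sporadic tasks, and exact tests explore a very large state space~\cite{BC}. Experiments on large platforms therefore measure sufficient tests, and say little about the policies themselves.

In this article we analyze the policies. We find that the price of heavy tasks depends on how closely the periods are packed.
\begin{itemize}
\item We prove a utilization bound in terms of a parameter $K$, which roughly counts the periods within a constant factor of any one period. If $u_{\max}\le1-\gamma$, global RM meets all deadlines whenever $\sqrt U+\sqrt{K/\gamma}\le\sqrt m$. A similar bound holds for global EDF (Theorem~\ref{th:sqrt}). For fixed $\gamma$ and $K=o(m)$, both policies reach utilization $(1-o(1))m$.
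\item For log-uniform periods on $[1,R]$ and utilizations bounded away from $0$ and $1$, we determine the capacity lost by global RM up to a factor $O((\ln\ln R)^4)$, provided that $16\le R\le\exp\sqrt{n/\ln n}$. It is about $n/\ln R$. The upper bound also holds for global EDF (Theorem~\ref{th:main}).
\item For a fixed bounded task distribution with atomless periods, both policies have a sharp threshold outside a countable set of ratios $m/n$. For RM this set can be nonempty (Theorem~\ref{th:sharp} and Proposition~\ref{pr:coarse}).
\item For the utilization generator used in~\cite{G}, a fixed continuous period law and convergent $m\ln n/n$, we give formulas for both thresholds (Theorem~\ref{th:light}).
\end{itemize}

As an example, let every task have utilization $1/2$, and let the periods be log-uniform on $[1,R]$. The tests mentioned above certify at most about half of the platform. As $n$ and $R$ grow, plain global RM in fact schedules almost all of it, whatever the pattern of sporadic releases.

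{\bf Motivation.} Optimal multiprocessor policies exist~\cite{Pfair}, but RM and EDF are far simpler. It is useful to know when their poor guarantees reflect the policies and when they reflect the analysis. Our results exhibit both situations. They are asymptotic in spirit: we have not optimized constants, and our bounds overtake existing tests only when the range of periods is very wide.

Sections~\ref{sec:model} and~\ref{sec:thresholds} give the model and the definition of a threshold. Section~\ref{sec:load} reduces schedulability to a question about a schedule without contention and derives the utilization bound. Section~\ref{sec:location} locates the threshold for log-uniform periods. Section~\ref{sec:sharp} proves sharpness for a fixed distribution, and Section~\ref{sec:light} treats light workload. We then discuss related work (Section~\ref{sec:related}) and conclude (Section~\ref{sec:conclusions}).

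\section{System and task models}
\label{sec:model}

{\bf Platform model.} There are $m$ identical processors of unit speed. Time is continuous, and preemption and migration are free.

{\bf Task model.} Task $\tau_i$ has execution time $c_i$, period $P_i$ and utilization $u_i=c_i/P_i$. We write $U=\sum_{i=1}^n u_i$. A job $J$ of $\tau_i$ has a release time $r_J$, a requirement $0<c_J\le c_i$ and a deadline $r_J+P_i$. Its \emph{window} is $[r_J,r_J+P_i)$. A finite set of jobs is \emph{legal} if the releases of each $\tau_i$ are at least $P_i$ apart. A job is \emph{pending} from its release until its completion.

{\bf Scheduling policies.} RM orders jobs by period and EDF orders them by deadline. Ties are broken by task index and then by release time. At every instant the $m$ pending jobs of highest priority run, or all pending jobs if there are fewer. We say that $J$ is \emph{blocked} at time $t$ if at least $m$ jobs of higher priority are pending at $t$. A pending job runs exactly when it is not blocked. Two jobs of one task can be pending together only after a deadline has been missed, so their treatment does not affect schedulability.

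A task set is \emph{schedulable} if no legal job set misses a deadline. Reducing the $c_i$ preserves schedulability, since it shrinks the family of legal job sets. On one processor this notion agrees with the synchronous periodic model of~\cite{G}. On several processors it is stronger. Our positive results thus cover periodic tasks with any offsets, while our negative results choose the releases.

\section{Utilization thresholds}
\label{sec:thresholds}

A \emph{generator} draws periods $P_i$ and positive weights $w_i$. At utilization $U$ it sets $u_i=Uw_i/\sum_jw_j$. Let $\mu_{n,m}(U)$ be the probability that the resulting task set is schedulable. It is nonincreasing in $U$ and vanishes for $U>m$. We say that an event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$.

\begin{definition}[Sharp threshold]
Let $m=m(n)$. A sequence $U_n^*$ is a sharp threshold if, for every fixed $\epsilon\in(0,1)$,
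\[
\mu_{n,m}((1-\epsilon)U_n^*)\to1
\qquad\text{and}\qquad
\mu_{n,m}((1+\epsilon)U_n^*)\to0 .
\]
\end{definition}

Periods are \emph{log-uniform} on $[1,R]$ if the $\ln P_i$ are independent and uniform on $[0,\ln R]$. This is the usual choice in multiprocessor experiments~\cite{ESD}.

\emph{Our main result is that, for log-uniform periods and task utilizations bounded away from $0$ and $1$, the threshold of global RM lies about $n/\ln R$ below full utilization.} Theorem~\ref{th:main} gives the precise statement.

\section{Schedulability and the undelayed load}
\label{sec:load}

\begin{definition}[Crowding]
The crowding of a task set is
\[
K=\max_i\ \max\Bigl\{\sum_{j:P_j\le P_i}\frac{P_j}{P_i},\ \sum_{j:P_j\ge P_i}\frac{P_i}{P_j}\Bigr\}.
\]
\end{definition}

If no interval $[x,2x)$ contains more than $k$ periods, counted with multiplicity, then $K\le2k$. Throughout this section and the next, $u_i\le1-\gamma$ for all $i$, where $0<\gamma<1$.

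A \emph{configuration} consists of an interval $W$ of length $L$ and a legal set $H$ of jobs released in $W$ by tasks of period at most $L$. Let $A_i(t)=1$ if $t\in[r_I,r_I+c_i)$ for some job $I\in H$ of $\tau_i$, and $A_i(t)=0$ otherwise. The \emph{undelayed load} $A=\sum_iA_i$ counts the processors that $H$ would occupy if every job ran at once for its full execution time.

Consider a job $J$ with window $W$ of length $L$, and let $H$ consist of the higher priority jobs released in $W$. Under either policy these jobs have periods at most $L$, so $(W,H)$ is a configuration.

\begin{lemma}
\label{lem:block}
Let $B\subseteq W$ be the set of times at which $J$ is blocked. Let $\Lambda$ be the work remaining at $r_J$ in higher priority jobs released before $r_J$. Then
\[
m|B|\le\int_BA(t)\,dt+\Lambda .
\]
\end{lemma}

\begin{proof}
During $B$ all processors execute higher priority jobs. Those released before $r_J$ account for at most $\Lambda$. Take $I\in H$ and put $S=[r_I,r_I+c_I)$. The job $I$ is pending throughout $S$, so it runs throughout $(S\cap W)\setminus B$. If $S\subseteq W$, its service during $B$ is therefore at most $c_I-|S\setminus B|=|S\cap B|$. Otherwise $S$ contains all of $W$ after $r_I$, and the same bound is immediate. Sum over $I$.
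\end{proof}

Thus, even though contention moves work around, it cannot increase the amount that a job in $H$ contributes to the blocked set.

\begin{lemma}
\label{lem:witness}
If a task set is not schedulable, there are a configuration $(W,H)$ and a set $B\subseteq W$ of measure $fL$ such that
\begin{equation}
\label{eq:witness}
(m-U)f\le\frac1L\int_B(A-U)\,dt+K'.
\end{equation}
Here $f>\gamma$ and $K'=K$ for RM, while $f>\gamma/2$ and $K'=3K/(2\gamma)$ for EDF.
\end{lemma}

\begin{proof}
Put $\theta=\gamma$ for RM and $\theta=\gamma/2$ for EDF. Call a job \emph{slow} if it is blocked for more than a fraction $\theta$ of its window. A job of $\tau_j$ that is not slow completes within $(1-\gamma+\theta)P_j\le P_j$ of its release. Hence some legal job set contains a slow job. Let $J$ be its slow job of highest priority. By Lemma~\ref{lem:block} it suffices to show that $\Lambda\le K'L$.

All higher priority jobs meet their deadlines, so each task contributes at most one job to $\Lambda$. Tasks with $P_j\le L$ contribute at most $\sum_{P_j\le L}P_j\le KL$. Under RM there are no others. Under EDF, a contributing job with $P_j>L$ has its deadline by $r_J+L$ and completes at least $\gamma P_j/2$ before that deadline. Its remaining work is at most
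\[
L-\gamma P_j/2\le L^2/(2\gamma P_j).
\]
These terms sum to at most $KL/(2\gamma)$.
\end{proof}

To estimate the integral in~\eqref{eq:witness}, call $\tau_i$ \emph{active} during the windows of its jobs in $H$ and \emph{dormant} at other times. Define
\[
Y_i=A_i-u_i\one\{\tau_i\text{ active}\},\qquad F_i(t)=\int_{-\infty}^tY_i .
\]
The function $Y_i$ has integral zero over the window of each job of $\tau_i$. Consequently
\begin{equation}
\label{eq:Y}
A_i-u_i=Y_i-u_i\one\{\tau_i\text{ dormant}\},\qquad 0\le F_i\le c_i .
\end{equation}

\begin{theorem}
\label{th:sqrt}
Let $u_i\le1-\gamma$ for all $i$. The task set is schedulable
\begin{align*}
&\text{by global RM if}&\sqrt U+\sqrt{K/\gamma}&\le\sqrt m,\\
&\text{by global EDF if}&\sqrt U+\sqrt{3K}/\gamma&\le\sqrt m .
\end{align*}
In particular, if no interval $[x,2x)$ contains more than $k$ periods, both policies succeed when $U\le m-5\sqrt{km}/\gamma$.
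\end{theorem}

\begin{proof}
Fix a configuration and tasks with $P_i\le P_j\le L$. A job of $\tau_j$ released at $r$ contributes
\[
F_i(r+c_j)-(1-u_j)F_i(r)-u_jF_i(r+P_j)\le c_i
\]
to $\int Y_iY_j$. There are at most $\lceil L/P_j\rceil\le2L/P_j$ such jobs, so $\int Y_iY_j\le2Lu_iP_i/P_j$. Summing over all pairs gives
\[
\int_{\mathbb R}\Bigl(\sum_iY_i\Bigr)^2\le4KUL .
\]
By~\eqref{eq:Y}, $A-U\le\sum_iY_i$. If the task set is unschedulable, then~\eqref{eq:witness} and the Cauchy--Schwarz inequality yield
\[
m-U\le2\sqrt{KU/f}+K'/f .
\]
For RM we have $f>\gamma$, and so $m<(\sqrt U+\sqrt{K/\gamma})^2$. For EDF we have $f>\gamma/2$, and so
\[
m<U+2\sqrt{2KU/\gamma}+3K/\gamma^2\le(\sqrt U+\sqrt{3K}/\gamma)^2 .
\]
The last assertion follows from $K\le2k$ and $2\sqrt6<5$.
\end{proof}

\begin{corollary}
\label{cor:full}
Let the periods be log-uniform on $[1,R]$, with $n/\ln R+\ln n=o(m)$. Fix $\gamma,\epsilon>0$. With high probability, every choice of utilizations with $u_{\max}\le1-\gamma$ and $U\le(1-\epsilon)m$ is schedulable by both policies.
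\end{corollary}

\begin{proof}
Apply a Chernoff bound to the $n$ intervals $[P_i,2P_i)$. With high probability each contains $O(n/\ln R+\ln n)$ periods, so $K=o(m)$.
\end{proof}

Under these hypotheses, $U^*_n=m$ is a sharp threshold for any generator whose utilizations stay below $1-\gamma$ at $U=m$. The order of the loss in Theorem~\ref{th:sqrt} cannot be improved.

\begin{proposition}
\label{pr:harmonic}
Let $k\ge1$, and let $\ell$ be sufficiently large with $\sqrt\ell/4$ an integer. Take $k$ tasks of utilization $1/2$ at each period $2,4,\dots,2^\ell$, and one task of utilization $3/4$ and period $\frac98 2^\ell$. On $m=k(\ell/2+\sqrt\ell/4)$ processors neither policy schedules this set, although $U\le m-\sqrt{Km}/6$.
\end{proposition}

\begin{proof}
Release the heavy task at time $0$. Release the others periodically from time $0$ during $[0,2^\ell)$, with full requirements. All of their jobs outrank the heavy job. Their undelayed load at $t$ is $k$ times the number of zeros among the $\ell$ binary digits of $\lfloor t\rfloor$. By the central limit theorem, it is at least $m$ on a fraction of $[0,2^\ell)$ that tends to $\Pr(N(0,1)\ge1/2)>0.3$.

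A job is pending throughout its undelayed interval. The heavy job is therefore blocked for more than $0.3\cdot2^\ell$, whereas it can tolerate only $\frac9{32}2^\ell$. Finally, $K\le2k+1$ and $m-U=k\sqrt\ell/4-3/4$.
\end{proof}

\section{Location of the threshold}
\label{sec:location}

For log-uniform periods, Theorem~\ref{th:sqrt} bounds the loss by about $n/\sqrt{\ln R}$. The truth is much smaller. Tasks with different periods drift out of phase. They can stay aligned only if some of them postpone their releases, and postponement lowers the load. We show that this decrease pays for almost all of the fluctuation that alignment creates.

\subsection{Preliminaries}

\begin{definition}[Even periods]
Let $0<\kappa<n/2$ and $\eta=\kappa/n$. The periods are $\kappa$-even if every interval $[x,xe^\eta)$ contains at most $\kappa\eta$ of them.
\end{definition}

In this subsection the periods are $\kappa$-even, $M=\lceil1/\eta\rceil\ge3$, and $D=\ln M$. The letter $C$ denotes absolute constants. A half-open interval of logarithmic length $h\ge\eta$ contains at most $2\kappa h$ periods. Also $K\le\kappa\eta/(1-e^{-\eta})\le2\kappa$.

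Fix a configuration. For an interval $I$, let $\|\cdot\|_I$ be the root mean square over $I$, and let $z_i$ be the fraction of $I$ during which $\tau_i$ is dormant.

\begin{lemma}
\label{lem:sieve}
If $G$ is a set of tasks with periods in $(x/e,x]$ and $|I|\ge Mx$, then
\[
\Bigl\|\sum_{i\in G}Y_i\Bigr\|_I^2\le C\kappa D^3\sum_{i\in G}(z_i+\eta).
\]
\end{lemma}

\begin{proof}
Let $\phi_i(t)$ be the total active time of $\tau_i$ before $t$, divided by $P_i$. Let $\psi_i$ be the $1$-periodic extension of $\one_{[0,u_i)}-u_i$. Then $Y_i=\one\{\tau_i\text{ active}\}\,\psi_i(\phi_i)$. The Fourier coefficients of $\psi_i$ satisfy $\alpha_{i0}=0$ and $|\alpha_{iq}|\le1/(\pi|q|)$. Write $\mathbf e(y)=\exp(2\pi\sqrt{-1}\,y)$, and put
\[
y_{iq}=\one\{\tau_i\text{ active}\}\,\mathbf e(q\phi_i),
\qquad
Y_i=\sum_{1\le|q|\le M}\alpha_{iq}y_{iq}+T_i .
\]
The Fourier tail of $\psi_i$ has mean square at most $1/M$. On $I$ the phase $\phi_i$ advances by at most $|I|/P_i$, so $\|T_i\|_I^2\le2/M\le2\eta$. Since $|G|\le2\kappa$, we get $\|\sum_{i\in G} T_i\|_I^2\le4\kappa|G|\eta$.

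Now fix $q\ne0$ and $i,j\in G$. Put $\delta_{ij}=|\ln(P_i/P_j)|$ and $\chi=\phi_i-\phi_j$. While both tasks are active, $\chi'$ is the constant $1/P_i-1/P_j$, whose modulus is at least $\delta_{ij}/x$. On the rest of $I$, which has measure at most $(z_i+z_j)|I|$, we have $|\chi'|\le e/x$. Moreover $|\int_I\mathbf e(q\chi)\chi'\,dt|\le1$, because the integrand is an exact derivative. Therefore
\[
\frac{\delta_{ij}}x\Bigl|\int_Iy_{iq}\overline{y_{jq}}\Bigr|\le1+\frac ex(z_i+z_j)|I| .
\]
Together with $x/|I|\le\eta$ and the trivial bound $|y_{iq}|\le1$, this gives
\[
\frac1{|I|}\Bigl|\int_Iy_{iq}\overline{y_{jq}}\Bigr|\le\frac{e\,(z_i+z_j+\eta)}{\max(\delta_{ij},\eta)} .
\]
For each $i$ and each integer $l\ge0$, at most $2\kappa\eta$ tasks $j$ have $l\eta\le\delta_{ij}<(l+1)\eta$. Since $\delta_{ij}<1$, it follows that $\sum_j1/\max(\delta_{ij},\eta)\le C\kappa D$. Hence
\[
\Bigl\|\sum_{i\in G}\alpha_{iq}y_{iq}\Bigr\|_I^2\le\frac{C\kappa D}{q^2}\sum_{i\in G}(z_i+\eta).
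\]
Apply the triangle inequality over $q$, using $\sum_{1\le|q|\le M}1/|q|\le CD$, and add the tails.
\end{proof}

\begin{lemma}
\label{lem:excess}
If $u_i\ge\gamma$ for all $i$, then every configuration satisfies
\[
\frac1L\int_W(A-U)_+\,dt\le C\kappa D^4/\gamma .
\]
\end{lemma}

\begin{proof}
For $l\ge0$, let \emph{band} $l$ consist of the tasks with periods in $(LM^{-2l-2},LM^{-2l}]$. It has $n_l\le4\kappa D$ tasks. Put $X_l=\sum_{i\in\text{band }l}(A_i-u_i)$, so that $A-U\le\sum_lX_l$. Band $0$ contributes at most $4\kappa D$. For $l\ge1$, let $\mathcal P_l$ be the partition of $W$ into intervals of length $LM^{-2l+1}$. These partitions are nested.

\emph{One band.} Fix $l\ge1$ and $I\in\mathcal P_l$. The length of $I$ is at least $M$ times every period in the band. Put $Z=\sum_{i\in\text{band }l}u_iz_i$, so that $\sum_{i\in\text{band }l}z_i\le Z/\gamma$. By~\eqref{eq:Y}, the mean of each $Y_i$ over $I$ is at most $c_i/|I|\le\eta$. Thus
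\begin{equation}
\label{eq:mean}
\frac1{|I|}\int_IX_l\le n_l\eta-Z .
\end{equation}
The band splits into at most $2D+1$ sets to which Lemma~\ref{lem:sieve} applies. The function $\sum_{i\in\text{band }l}u_i\one\{\tau_i\text{ dormant}\}$ lies in $[0,n_l]$ and has mean $Z$, so its mean square is at most $n_lZ$. By~\eqref{eq:Y} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:var}
\|X_l\|_I^2\le S\,(Z+n_l\eta),\qquad S=C_1\kappa D^4/\gamma,
\end{equation}
for an absolute constant $C_1\ge4$.

Let $\widetilde X_l$ be obtained by averaging $X_l$ over each interval of $\mathcal P_{l+2}$. It satisfies~\eqref{eq:mean} and~\eqref{eq:var}, and $|\widetilde X_l|\le n_l\le S$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\begin{equation}
\label{eq:mgf}
\frac1{|I|}\int_Ie^{\widetilde X_l/S}\le1+\frac{n_l\eta-Z}S+\frac{Z+n_l\eta}S\le e^{2n_l\eta/S}.
\end{equation}
The term $Z$, which the releases control, has cancelled.

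\emph{All bands.} Let $V$ be the sum of the $\widetilde X_l$ over the indices $l\ge1$ of one parity. If $l'\le l-2$, then $\widetilde X_{l'}$ is constant on each interval of $\mathcal P_l$. We may therefore apply~\eqref{eq:mgf} repeatedly, starting from the last nonempty band, to obtain
\[
\frac1L\int_We^{V/S}\le e^{2n\eta/S}=e^{2\kappa/S}\le e .
\]
Since $y_+\le e^{y-1}$, the mean of $V_+$ over $W$ is at most $S$.

It remains to undo the averaging. For $\tau_i$ in band $l$, the function $A_i$ has at most $4L/P_i$ jumps. It differs from its average only on intervals of $\mathcal P_{l+2}$ that contain a jump, and these have length at most $\eta P_i$. The mean of $\sum_{l\ge1}|X_l-\widetilde X_l|$ is thus at most $4n\eta=4\kappa$. Altogether, the mean of $(A-U)_+$ is at most $4\kappa D+2S+4\kappa$.
\end{proof}

Substituting Lemma~\ref{lem:excess} and $K\le2\kappa$ into Lemma~\ref{lem:witness} proves a second deterministic bound.

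\begin{theorem}
\label{th:even}
There is an absolute constant $C$ with the following property. If the periods are $\kappa$-even, $\gamma\le u_i\le1-\gamma$ for all $i$, and
\[
U\le m-C\gamma^{-2}\kappa\,\bigl(\ln\lceil n/\kappa\rceil\bigr)^4,
\]
then global RM and global EDF both schedule the task set.
\end{theorem}

\subsection{Main result}

\begin{theorem}
\label{th:main}
Fix $\gamma\in(0,1/2)$. There are constants $c_\gamma,C_\gamma>0$ with the following property. Let the periods be log-uniform on $[1,R]$, where $16\le R\le\exp\sqrt{n/\ln n}$. With high probability the following hold simultaneously for every $m$ and all utilizations $u_1,\dots,u_n\in[\gamma,1-\gamma]$.
\begin{enumerate}
\item[(a)] If $U\le m-C_\gamma\,n(\ln\ln R)^4/\ln R$, the task set is schedulable by global RM and by global EDF.
\item[(b)] If $U\ge m-c_\gamma\,n/\ln R$, the task set is not schedulable by global RM.
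\end{enumerate}
\end{theorem}

\begin{proof}
Put $N=n/\ln R$, so that $N\ge\sqrt{n\ln n}$.

(a) Let $\kappa=8N$. If $\kappa\ge n/2$, then for $C_\gamma\ge16$ the hypothesis forces $m\ge n$, and no job ever waits. Otherwise put $\eta=\kappa/n$. Given $P_i$, the number of other periods in $[P_i,P_ie^\eta)$ is binomial with mean at most $\kappa\eta/8$. Also $\kappa\eta\ge64\ln n$. A Chernoff bound and a union bound over $i$ show that the periods are $\kappa$-even with high probability. Since $\lceil n/\kappa\rceil\le\ln R$, Theorem~\ref{th:even} applies.

(b) We choose phases that keep the undelayed load above $m$ for almost the whole window of the lowest priority task. We first claim that some continuous real function $g$ on $[1,2]$ satisfies
\begin{equation}
\label{eq:g}
\int_1^2g(\xi)\cos(2\pi\xi y)\,d\xi\ge2\qquad(|y|\le1/2).
\end{equation}
As $g$ varies, the left sides form a subspace of $C[0,1/2]$. If a signed measure annihilates this subspace, its cosine transform vanishes on $[1,2]$. By analyticity it also vanishes at $0$, so the measure annihilates the constants. By the Hahn--Banach theorem the constants lie in the closure of the subspace. This proves the claim.

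Put $\xi_j=R/P_j$, which has density $1/(\xi\ln R)$ on $[1,R]$, and let
\[
Q(y)=\sum_{j:\xi_j\le2}\xi_jg(\xi_j)\cos(2\pi\xi_jy).
\]
For $|y|\le1/2$ this sum has mean at least $2N$, by~\eqref{eq:g}, and variance $O(N)$. With high probability it has $O(N)$ terms, and hence Lipschitz constant $O(N)$. Chebyshev's inequality on a fixed fine grid now shows that, with high probability, $Q(y)\ge3N/2$ for all $|y|\le1/2$. Fix distinct periods with this property, and any admissible utilizations.

Give the task of longest period $L\le R$ one full job, with window $W=[-L/2,L/2)$. Release every other task periodically with full requirements, keeping the jobs whose windows meet $W$. Place the midpoints of the undelayed intervals of $\tau_j$ at the times $(\theta_j+\mathbb Z)P_j$. Choose the $\theta_j\in[0,1)$ independently, with density $1+\epsilon_j\cos2\pi\theta$. Here $\epsilon_j=0$ if $\xi_j>2$, and otherwise
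\[
\epsilon_j=\frac{\pi c_0\,\xi_jg(\xi_j)}{\sin\pi u_j},\qquad c_0=\frac{\sin\pi\gamma}{2\pi\|g\|_\infty},
\]
so that $|\epsilon_j|\le1$. The probability that $t\in W$ lies in an undelayed interval of $\tau_j$ is
\[
u_j+\epsilon_j\,\frac{\sin\pi u_j}\pi\cos(2\pi t/P_j).
\]
The number $A(t)$ of tasks with this property therefore has mean at least $U+c_0Q(t/R)-O(1)$. For large $n$ this is at least $U+c_0N$. The variance of $A(t)$ is at most $n$.

Take $c_\gamma=c_0/2$. If $U\ge m-c_\gamma N$, Chebyshev's inequality gives
\[
\Pr(A(t)<m)\le n/(c_\gamma N)^2=O(1/\ln n)<\gamma .
\]
For some choice of phases, then, $A(t)<m$ on less than a fraction $\gamma$ of $W$. The lowest priority job is blocked at all other times. It needs at least $\gamma L$ units of service, so it misses its deadline.
\end{proof}

\begin{remark}[Harmonic periods]
On one processor, harmonic periods are the best case for RM~\cite{KM}. Here they are worse than random periods. The task set of Proposition~\ref{pr:harmonic} loses order $n/\sqrt{\ln R}$ processors, where $R=2^\ell$. When $k$ is large, Theorem~\ref{th:main} shows that the same utilizations with log-uniform periods lose only $O(n(\ln\ln R)^4/\ln R)$.
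\end{remark}

\section{Sharpness for a fixed task distribution}
\label{sec:sharp}

We now keep the range of periods fixed and let $m$ grow in proportion to $n$. The pairs $(w_i,P_i)$ are independent with a common law $\nu$ on $[a,b]^2$, where $0<a<b$. The weight and the period of a task may be dependent. We assume that the law of the period has no atoms.

\begin{theorem}
\label{th:sharp}
For each of global RM and global EDF there is a countable set $\mathcal E\subset(0,\infty)$, depending on $\nu$, with the following property. For every $\lambda\in(0,\infty)\setminus\mathcal E$ there is a number $\rho^*(\lambda)>0$ such that $\rho^*(\lambda)m$ is a sharp threshold whenever $m/n\to\lambda$.
\end{theorem}

\begin{proof}
Let $\Gamma(s)$ be the task set with utilizations $sw_i$. Since $\frac1n\sum w_i$ converges to a constant, it suffices to find a sharp threshold in $s$. Consider the probability that $\Gamma(s)$ is unschedulable, along sequences with $n\to\infty$ and $m/n\to\lambda$. Let $\sigma^-(\lambda)$ be the infimum of the $s$ for which it fails to tend to $0$ along some such sequence. Let $\sigma^+(\lambda)$ be the infimum of the $s$ for which it tends to $1$ along every such sequence.

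Clearly $\sigma^-\le\sigma^+\le1/a$. Also $\sigma^->0$. Indeed, up to the first miss a window meets at most $b/a+2$ jobs of each task, each of size at most $sb^2$, so the blocking time is less than $a/2$ when $s$ is small. We shall prove that
\begin{equation}
\label{eq:interlace}
\lambda'<\lambda\quad\Longrightarrow\quad\sigma^+(\lambda')\le\sigma^-(\lambda).
\end{equation}
The open intervals $(\sigma^-(\lambda),\sigma^+(\lambda))$ are then disjoint. Only countably many are nonempty, and the theorem follows.

\emph{Copying a task set.} Take $s'>s>\sigma^-(\lambda)$. Choose $\delta<\min(1,\lambda)/3$ with $(1-3\delta)(\lambda-3\delta)>\lambda'$. Divide $[a,b]^2$ by a finite grid so that each coordinate varies by a factor at most $1+\eta$ within a cell. A \emph{column} is the union of the cells with a given interval of periods. For small $\eta$, each column has probability less than $\delta$.

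By the definition of $\sigma^-$ and the law of large numbers, there is a fixed task set $\Gamma_0$ of some size $n_0$ with two properties. At scale $s$ it is unschedulable on some number $m_0\ge(\lambda-\delta)n_0$ of processors. Each cell $\mathcal C$ contains at most $(1+\delta)n_0\nu(\mathcal C)$ of its tasks. In particular, each column contains at most $2\delta n_0$ of them.

Now let $n\to\infty$ with $m/n\to\lambda'$. With high probability each cell $\mathcal C$ contains at least $(1-\delta)n\nu(\mathcal C)$ tasks of $\Gamma(s')$. To each task of $\Gamma_0$ we can then assign $k\ge(1-3\delta)n/n_0$ \emph{copies} from its own cell, with all copies distinct. For large $n$,
\begin{equation}
\label{eq:copies}
k(m_0-2\delta n_0)\ge m .
\end{equation}
Multiply all time parameters of $\Gamma_0$ by $1+\eta$, which preserves unschedulability. If $\eta$ is small enough in terms of $s'-s$, a task $(c,P)$ of $\Gamma_0$ and each of its copies $(c',P')$ satisfy
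\[
P-2\eta b\le P'\le P,\qquad c'\ge c+3\eta b .
\]

\emph{Copying a deadline miss.} Take a legal job set for $\Gamma_0$ whose earliest missed deadline is $d^*$. For each job $J$, with deadline $d_J$, give every copy of its task a job $J'$. Under RM, $J'$ has the same release and requirement as $J$.

Under EDF, choose numbers $\epsilon_J\in(0,\eta b)$ that strictly increase as priority decreases. Give $J'$ the deadline $d_J-3\eta b+\epsilon_J$, so that $r_J-3\eta b\le r_{J'}\le r_J$. Give it the requirement $c_J+r_J-r_{J'}$. This preserves the priority order between copies of different jobs. Under both policies the new job set is legal, and the deadline of $J'$ is at most $d_J$.

We show by induction along the original priority order that, before $d^*$, each $J'$ is blocked whenever $J$ is blocked. This implies that, up to and including time $d^*$, each $J'$ is pending whenever $J$ is pending, because its extra requirement covers its earlier release. Suppose that $J$ is blocked at $t<d^*$. Then $m_0$ higher priority jobs are pending, and they belong to distinct tasks. At most $2\delta n_0$ of these tasks lie in the column of $J$. The copies of the remaining jobs outrank $J'$ under either policy, and they are pending by induction. By~\eqref{eq:copies}, $J'$ is blocked.

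A copy of the job that misses $d^*$ is thus still pending at $d^*$, and misses its own deadline. Hence $\sigma^+(\lambda')\le s'$, which proves~\eqref{eq:interlace}.
\end{proof}

The exceptional set cannot be dropped, so sharpness on multiprocessors does not hold without qualification.

\begin{proposition}
\label{pr:coarse}
Let weights be uniform on $[1,2]$ and periods be uniform on $[1,1.01]$, all independent, and let $m=n-1$. For global RM and large $n$,
\[
1/3\le\mu_{n,m}(U)\le2/3\qquad\text{whenever }0.58m\le U\le0.62m .
\]
\end{proposition}

\begin{proof}
With high probability $u_i=sw_i$ for some $s\in[0.38,0.42]$. Only the task of longest period can be blocked, and only while all the others run. Its weight $w$ is uniform on $[1,2]$. Simultaneous release blocks it for at least $s$, so it can miss a deadline if $w>1/s-0.99$.

In its window, any other task $\tau_j$ runs for at most $c_j+0.01$. With high probability, $\min_jc_j\le1.01s+o(1)$. The set is then schedulable if $w\le0.99/s-1.01-o(1)$. So it is unschedulable when $w>1.65$ and schedulable when $w<1.34$, apart from an event of probability $o(1)$.
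\end{proof}

\section{Light workload and exact thresholds}
\label{sec:light}

The experiments in~\cite{G} draw utilizations uniformly from the simplex $\sum u_i=U$, following~\cite{BB}. Equivalently, the weights are independent standard exponentials. Most tasks are then very light, while the heaviest has utilization about $U\ln n/n$. In this regime heavy tasks can be costly, and we can say exactly how costly.

Let the periods be independent of each other and of the weights. Let their distribution function $F$ be continuous, with support $[a,b]$ and $a>0$. Define
\[
\rbf_x(t)=\int_a^xp\lceil t/p\rceil\,dF(p),\qquad
\dbf(t)=\int_a^bp\lfloor t/p\rfloor\,dF(p).
\]
Both functions are continuous for $t>0$, the first jointly in $x$ and $t$.

\begin{theorem}
\label{th:light}
For this generator, suppose that $m\ln n/n\to\beta\in[0,\infty)$. Then global RM and global EDF have sharp thresholds $\rho^*_{RM}m$ and $\rho^*_{EDF}m$, where
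\[
\frac1{\rho^*_{RM}}=\max_{a\le x\le b}\ \min_{a\le t\le x}\frac{\beta x+\rbf_x(t)}t,
\qquad
\frac1{\rho^*_{EDF}}=\sup_{t\ge a}\frac{\beta\min(t,b)+\dbf(t)}t .
\]
\end{theorem}

\begin{proof}
Both right sides are at least $1$. Write $\rho^*$ for the value that belongs to the policy considered, and fix $U=\rho m$. We use three facts, with convergence in probability.
\begin{enumerate}
\item[(i)] The largest utilization tends to $\beta\rho$. So does the largest utilization among tasks with periods in any fixed open subinterval of $[a,b]$. This holds because the maximum of $\Theta(n)$ standard exponentials is $(1+o(1))\ln n$.
\item[(ii)] For fixed $\delta>0$, the tasks with $u_i>\delta$ have total utilization $o(m)$, because $n/m\to\infty$. Hence the $m$ largest utilizations sum to $o(m)$.
\item[(iii)] Uniformly in $x$ and in bounded $t>0$,
\[
\frac1m\sum_{P_j\le x}c_j\lceil t/P_j\rceil\to\rho\,\rbf_x(t),\qquad
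\frac1m\sum_jc_j\lfloor t/P_j\rfloor\to\rho\,\dbf(t).
\]
Indeed, $\frac1m\sum_{P_j\le x}u_j\to\rho F(x)$ uniformly, by the law of large numbers and monotonicity, and the integrands have uniformly bounded variation.
\end{enumerate}

\emph{Below the threshold.} Let $\rho<\rho^*$, and suppose that a job $J$ with window $[r,r+x)$ misses its deadline. Let $t_0\le r$ be the earliest time such that $J$ is blocked throughout $[t_0,r)$. Fewer than $m$ higher priority jobs are pending just before $t_0$. By~(ii) they carry $o(m)$ work.

Under RM, choose $t\in[a,x]$ with $\beta x+\rbf_x(t)\le t/\rho^*$. By~(iii), the unblocked time in $[t_0,t_0+t)$ is at least
\[
t-\rho\,\rbf_x(t)-o(1)\ge\beta\rho x+(1-\rho/\rho^*)a-o(1).
\]
By~(i) this exceeds $c_J$. All of this time lies in the window of $J$, which is a contradiction.

Under EDF, take $t=r+x-t_0\ge x$. Higher priority jobs released from $t_0$ onward carry at most $\sum_jc_j\lfloor t/P_j\rfloor$ work. If $t$ is bounded, the same calculation applies with $\dbf$, since $x\le\min(t,b)$. If $t$ exceeds a large constant, the unblocked time is at least $(1-\rho)t-o(1)>c_J$.

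\emph{Above the threshold.} Let $\rho>\rho^*$, and fix a small $\eta>0$. We release one full job $J$ of a chosen task. We also release full jobs of the other tasks that have $u_j\le\eta^2$, keeping only those jobs that outrank $J$. Release each such task periodically from time $0$, with its period rounded up to a multiple of $\eta$. Rounding multiplies a period by at most $\omega=1+\eta/a$. By~(ii), omitting the heavier tasks does not affect~(iii).

Call a time \emph{partial} if between $1$ and $m-1$ of these light jobs are pending. At a partial time all of them run. The jobs released at one multiple of $\eta$ therefore account for at most $\eta^2b$ partial time, and a bounded interval contains $O(\eta)$ partial time. Consequently, if $J$ completes at a bounded time $f$, then
\begin{equation}
\label{eq:work}
\text{the light work executed in }[0,f)\text{ is at most }m(f-c_J+O(\eta)).
\end{equation}

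Under RM, continuity gives $\epsilon>0$ and an open interval of values $x$ on which
\[
\rho(\beta x+\rbf_x(t))\ge t+\epsilon\qquad\text{for all }t\in[a,x].
\]
By~(i), some task with period $x$ in this interval has utilization $\beta\rho-o(1)$. Release its job $J$ at $0$, and suppose that it completes at $f\le x$. Just before $f$, fewer than $m$ light jobs are pending. Hence all but $m\eta^2b$ of the light work released before $f$ has been executed. By~\eqref{eq:work} and~(iii),
\[
\rho(\beta x+\rbf_x(f/\omega))\le f+O(\eta)+o(1).
\]
Since $\rbf_x$ is constant on $(0,a]$, the choice $t=\max(a,f/\omega)$ gives a contradiction for small $\eta$.

Under EDF, choose $t>a$ with $\rho(\beta\min(t,b)+\dbf(t))>t$. Choose a task with utilization $\beta\rho-o(1)$ and period $x$ slightly below $\min(t,b)$. Give its job $J$ the deadline $t$, and release only the light jobs with deadlines before $t$. They carry at least $m(\rho\,\dbf(t/\omega^2)-o(1))$ work. If no deadline is missed, all of it is executed in $[0,t)$. Adding $m(t-f)$ to the bound~\eqref{eq:work} gives
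\[
\rho(\beta x+\dbf(t/\omega^2))\le t+O(\eta)+o(1).
\]
This is impossible when $\eta$ is small and $x$ is close to $\min(t,b)$.
\end{proof}

The periods in~\cite{G} are uniform over a wide range. For that law the formulas have closed forms.

\begin{corollary}
\label{cor:closed}
Let $F$ be uniform on $[1,R]$. As $R\to\infty$, the constants in Theorem~\ref{th:light} satisfy
\[
\rho^*_{EDF}\to\min\Bigl\{1,\frac1{\beta+\pi^2/12}\Bigr\},
\qquad
\rho^*_{RM}\to
\begin{cases}
\dfrac1\pi\sqrt{\dfrac6{1+2\beta}},&\beta\le\dfrac{\pi^2}{12}-\dfrac12,\\[2ex]
\dfrac1{\beta+1/2+\pi^2/12},&\text{otherwise.}
\end{cases}
\]
\end{corollary}

\begin{proof}
Rescale the periods to $[1/R,1]$. For $t\ge1/R$, periods below $1/R$ would contribute at most $2t/R$ to either demand function. We may thus compute the limits with $F$ uniform on $[0,1]$. Then
\[
\dbf(t)=\frac12\sum_{k\ge1}\min(1,t/k)^2,\qquad
\rbf_x(t)=\frac{x^2}2+\frac{\pi^2t^2}{12}\quad(t\le x).
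\]
For RM put $t=xy$. The maximum over $x$ is attained at $x=1$, and it remains to minimize $(\beta+1/2)/y+\pi^2y/12$ over $0<y\le1$.

For EDF, the ratio is $\beta+\pi^2t/12$ when $t\le1$. For $t\ge1$ it is $1+(\beta-h(t))/t$, where
\[
h(t)=t-\dbf(t)=t^2\int_t^\infty\frac{y-\lfloor y\rfloor}{y^3}\,dy .
\]
It suffices to show that $h(t)\ge h(1)=1-\pi^2/12$. The antiderivative of $y-\lfloor y\rfloor-1/2$ that vanishes at integers lies in $[-1/8,0]$. Integration by parts gives $h(t)\ge1/4-1/(8t)$, which exceeds $h(1)$ for $t\ge2$. On $[1,2]$ the function $h$ is concave.
\end{proof}

In this limit global EDF loses nothing until $\beta$ reaches $1-\pi^2/12\approx0.178$. Beyond that point the heaviest tasks lower its threshold.

\begin{remark}[Wide ranges and light tasks]
Keep exponential weights, let $0<\beta<\infty$, and take log-uniform periods on $[1,R]$. For fixed $R$, Theorem~\ref{th:light} applies. Using $\int_1^xp\,dF(p)\le x/\ln R$, one finds that both constants tend to $1/(1+\beta)$ as $R\to\infty$. This is the line $U=m(1-u_{\max})$ of the worst-case EDF bound. If instead $\ln R/\ln n\to\infty$, Corollary~\ref{cor:full} and fact~(i) give the sharp threshold $m\min(1,1/\beta)$. No policy does better, since feasibility requires $U\le m$ and $u_{\max}\le1$. The spread of the periods must therefore be judged against the number of tasks per processor, as the parameter $K/m$ suggests.
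\end{remark}

\section{Related work}
\label{sec:related}

The threshold question is that of Gopalakrishnan~\cite{G}. We do not use his graph encoding or his theorems. Lehoczky, Sha and Ding~\cite{LSD} found the limiting breakdown utilization of RM on one processor. The RM case $m=1$ of Theorem~\ref{th:light} is essentially their result for a different generator. Karrenbauer and Rothvo\ss~\cite{KR} gave an average-case analysis of partitioned RM. We know of no earlier determination of thresholds for global RM or EDF.

Utilization bounds for global scheduling were developed by Andersson, Baruah and Jonsson~\cite{ABJ}, by Goossens, Funk and Baruah~\cite{GFB}, and by Baker~\cite{Baker}. Davis and Burns~\cite{DB} survey the area. The standard response time tests~\cite{BeC,Guan} are the closest competitors of Theorems~\ref{th:sqrt} and~\ref{th:even}. For RM, and apart from integer rounding, they accept $\tau_k$ when some $t\in(c_k,P_k]$ satisfies
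\[
\sum_i\min(W_i(t),t-c_k)<m(t-c_k).
\]
The sum is over higher priority tasks, and $W_i(t)\ge u_it$ is a workload bound. If $\tau_k$ has the lowest priority and the other tasks have $u_i\le1-u_k$, each term is at least $(t-c_k)u_i/(1-u_k)$. Acceptance then forces $U\le m(1-u_k)+u_k$, whatever the periods. These tests allow for all the interfering work to be packed into the blocked times. Our bounds show that spread periods prevent such a packing. Devi and Anderson~\cite{DA} showed that global EDF has no utilization loss if bounded tardiness is allowed. Our results concern hard deadlines.

Several of our techniques have precedents. Comparison with an idealized schedule goes back to Phillips et al.~\cite{PSTW}. The backward extension of the window in Theorem~\ref{th:light}, which leaves fewer than $m$ carry-in jobs, is due to Baruah~\cite{Baruah} and Guan et al.~\cite{Guan}. The induction on priorities in Theorem~\ref{th:sharp} follows the predictability argument of Ha and Liu~\cite{HL}. Matching two random samples to prove sharpness is an idea of Goel, Rai and Krishnamachari~\cite{GRK}. Near-independence of functions at separated scales is classical for lacunary series~\cite{Kac}. Lemma~\ref{lem:sieve} is in the spirit of the large sieve~\cite{Mont}, and Lemma~\ref{lem:excess} uses a standard exponential supermartingale~\cite{Freedman}. The loss in Theorem~\ref{th:sqrt} resembles square-root staffing in many-server queues~\cite{HW}, although our releases are adversarial.

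\section{Conclusions}
\label{sec:conclusions}

Global RM and global EDF can use almost all of a large platform in the presence of heavy tasks, provided that utilizations stay away from $1$ and periods are well spread. For a given crowding, the worst-case loss has order $\sqrt{Km}$. Under the hypotheses of Theorem~\ref{th:main}, the typical loss of RM is $n/\ln R$, up to a power of $\ln\ln R$. When most tasks are light and the range of periods is fixed, the thresholds are explicit.

Several questions remain open. We have not removed the factor $(\ln\ln R)^4$, and we have no counterpart of Theorem~\ref{th:main}(b) for EDF. Theorem~\ref{th:sharp} gives neither a formula for $\rho^*(\lambda)$ nor a description of the exceptional ratios. Finally, Lemma~\ref{lem:block} holds for every task set. Estimating its integral from the actual task parameters may lead to tests that are useful for the period ranges found in practice.

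\end{document}
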